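\documentclass{article}
\usepackage[a4paper, left=3cm, right=3cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Streaming Reduction of Norm-Preserving Linear Hamiltonian Systems:\\
One-Pass Bases with Quasi-Optimal Trajectory Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass algorithms for symplectic basis generation come with bounds on the
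snapshot projection error, but a reduced model is judged by the error of its
trajectories. We study this gap for linear Hamiltonian systems of
Schr\"odinger type in the Euclidean norm and for positive definite quadratic
Hamiltonians in the energy norm, with $m$ snapshots from the implicit midpoint
rule. First, we show that randomized range finding can fail. For a Gaussian or
subsampled randomized Fourier sketch with $\ell\le c\sqrt m$ columns, there is
a system on which, with probability at least $0.9$, every Galerkin model
extracted from the sketch has an error of order at least $\sqrt{m/\ell}$ times
the optimal projection error. Second, we give a deterministic algorithm that
avoids this loss. It reads a trajectory once and stores $\mathcal O(n)$ state
vectors, plus data of size independent of the state dimension. It returns at
most $4n$ basis vectors whose Galerkin model has a mean-square trajectory error
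within an absolute constant of the optimal rank-$n$ projection error. The
constant is independent of the dimensions and of the time horizon. This result
uses a reduced initial value fitted from the same pass. With the projected
initial value, $\mathcal O(n\log m)$ stored vectors give a factor
$\mathcal O(\sqrt{\log m})$. Both bounds assume exact arithmetic and a time step
that resolves the reduced operator residual; a polar variant of the reduced
propagator needs no step restriction. The bounds persist under every enlargement
of the basis, and they extend to arbitrary inputs and, by concatenating bases,
to finite sets of training parameters.
\end{abstract}

\section{Introduction}

Spatial discretizations of wave, Maxwell and Schr\"odinger equations lead to
large linear Hamiltonian systems. Symplectic model order reduction (MOR)
replaces such a system by a small one of the same type
\cite{Peng2016,MaboudiAfkham2017}. A common choice of reduced space is the
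complex singular value decomposition (cSVD) of a snapshot matrix
\cite{Peng2016}.

When this matrix does not fit into memory, the basis has to be built while the
simulation runs. General tools for this task include the incremental SVD
\cite{Brand2006}, Frequent Directions \cite{Ghashami2016}, the hierarchical
approximate proper orthogonal decomposition \cite{Himpe2018}, and random
sketches \cite{Halko2011,Tropp2017}. They have recently been combined with
operator inference \cite{Koike2026}. For Hamiltonian systems, the randomized
cSVD (rcSVD) \cite{Herkert2024,Herkert2026a} needs two passes over the data.
Herkert, Haasdonk and Fehr \cite{HHF2026} introduced a one-pass version,
Ops-rcSVD. They bound its projection error in terms of the optimal one, and they
bound the effect of a sketched operator assembly on the reduced trajectory. The
difference between the reduced and the full trajectory is examined there only
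numerically.

The classical estimates for this difference multiply the projection error by
constants that involve the length of the time interval and norms of the system
operator, or they require additional snapshots of time derivatives
\cite{Kunisch2001,Rathinam2003}. For Hamiltonian systems see
\cite[Theorem~3.3]{Pagliantini2023}. Balanced truncation has an error bound in
terms of discarded singular values alone \cite{Glover1984}, but it requires
asymptotic stability. The bound for its time-limited form in \cite{Redmann2020}
also assumes stability and contains a system-dependent exponential factor.
Conservative systems are delicate because a small error in a reduced frequency
is never damped.

We ask whether one pass, with memory comparable to the size of the basis, can
produce a reduced model whose \emph{trajectory} is almost as accurate as the
best low-rank approximation of the stored snapshots. We consider linear
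Hamiltonian flows that preserve the norm in which the error is measured. Let $m$
be the number of snapshots and $\varepsilon_n$ the optimal rank-$n$ projection
error. Our contributions are:

\begin{enumerate}
\item We prove that rcSVD and Ops-rcSVD do not have this property. For Gaussian
and subsampled randomized Fourier test matrices with $\ell$ columns and
$m\ge2400\,\ell^2$, the trajectory error can exceed
$\frac1{35}\sqrt{m/\ell}\,\varepsilon_1$ with probability at least $0.9$. This
holds for all subspaces of the sampled range and all reduced initial values
simultaneously, even with exact assembly (Theorem~\ref{thm:lower}).

\item We introduce a deterministic \emph{one-pass filtered cSVD} that has the
property. For one trajectory it stores at most $24n+2$ state vectors and returns
at most $4n$ basis vectors. With a fitted reduced initial value, the Galerkin
model has trajectory error at most $C\kappa\,\varepsilon_n$. Here $C$ is an
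absolute constant, and $\kappa\le\sqrt2$ if the time step resolves the reduced
operator residual. A second variant stores $\mathcal O(n\log m)$ vectors and
attains $C\kappa\sqrt{\log m}\,\varepsilon_n$ with the projected initial value
(Theorem~\ref{thm:main}). We know of no earlier one-pass construction with a
guarantee of this kind.

\item We identify a quantity that a compression of the snapshots should keep
small: the trace norm of the commutator between the propagator and the discarded
part of a windowed Gramian. It can be controlled in a stream
(Proposition~\ref{prop:stream}). Together with the trace of the discarded part,
it bounds the trajectory error on every space that contains the retained part
(Proposition~\ref{prop:certificate}).
\end{enumerate}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:lower} contains
the lower bound for randomized bases. Section~\ref{sec:onepass} presents the new
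algorithm, its Gramian error and its cost. Section~\ref{sec:trajectory} proves
the trajectory bounds, and Section~\ref{sec:conclusion} discusses their scope.

\section{Background on norm-preserving systems and windowed Gramians}
\label{sec:background}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral,
Frobenius and trace norms, and $\preceq$ for the Loewner order. Intervals of time
indices are sets of integers. The letter $C$ denotes absolute constants, and all
computations are in exact arithmetic.

\subsection{Hamiltonian systems and Galerkin reduction}

Let $\K\in\{\R,\mathbb C\}$. We consider
\begin{equation}\label{eq:fom}
\dot x=Lx,\qquad L=-L^*\in\K^{N\times N}.
\end{equation}
For a matrix $V$ with orthonormal columns we set $P:=VV^*$. The Galerkin reduced
model is $\dot z=L_rz$ with $L_r:=V^*LV$. A canonical system $\dot x=JHx$ with
symmetric $H$ takes the form \eqref{eq:fom} in the following two cases.

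\begin{itemize}
\item[(S)] \emph{Schr\"odinger type:} $HJ=JH$. In the complex variable
$q+\mathrm ip$ we have $L=-\mathrm iA$ with $A$ Hermitian. A complex basis
$V=\Phi+\mathrm i\Psi$ corresponds to the real ortho-symplectic basis
$\bigl[\begin{smallmatrix}\Phi&-\Psi\\ \Psi&\Phi\end{smallmatrix}\bigr]$ with
twice as many columns. The Galerkin model is the symplectic reduced model of
\cite{Peng2016,HHF2026}, and errors are Euclidean.

\item[(E)] \emph{Energy norm:} $H$ is positive definite. In the real variable
$H^{1/2}x$ we have $L=H^{1/2}JH^{1/2}$. The Galerkin model is a Hamiltonian
system with constant, possibly singular, Poisson matrix $L_r$. Its Hamiltonian
$\frac12\|z\|_2^2$ is the restriction of the full one. Errors are measured in the
energy norm. An implementation needs only $H$-inner products.
\end{itemize}
The Schr\"odinger equation and the LC network of \cite{HHF2026} are instances of
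(S) and (E), respectively.

\subsection{Time discretization and error measures}

The implicit midpoint rule with step $\Delta t$ gives the unitary propagators
\[
U:=\bigl(I-\tfrac{\Delta t}2L\bigr)^{-1}\bigl(I+\tfrac{\Delta t}2L\bigr),
\qquad
W:=\bigl(I-\tfrac{\Delta t}2L_r\bigr)^{-1}\bigl(I+\tfrac{\Delta t}2L_r\bigr).
\]
We allow $b$ trajectories to be advanced together. Thus $x_0\in\K^{N\times b}$
and $x_t:=U^tx_0$ for $t\in\mathbb Z$. The stream consists of the blocks of
$X:=[x_0,\dots,x_{m-1}]$, in this order, and $m$ is known in advance. We compare
the trajectory error with the optimal projection error,
\[
\Err(V,z_0):=\Bigl(\sum_{t=0}^{m-1}\|x_t-VW^tz_0\|_F^2\Bigr)^{1/2},
\qquad
\varepsilon_n:=\min_{\rank Y\le n}\|X-Y\|_F .
\]
No model in an $n$-dimensional subspace has an error below $\varepsilon_n$. The
\emph{projected} initial value is $V^*x_0$. The \emph{fitted} initial value
\begin{equation}\label{eq:fit}
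z_0^{\mathrm{fit}}:=\frac1m\sum_{t=0}^{m-1}W^{-t}V^*x_t
\end{equation}
minimizes $\Err(V,\cdot)$. The time step enters our bounds only through
\[
\kappa=\kappa(V):=\Bigl(1+\tfrac{\Delta t^2}{4}\|(I-P)LV\|_2^2\Bigr)^{1/2}.
\]
In case (S), $\|(I-P)LV\|_2$ is the norm of the operator residual $R_H$ of
\cite{HHF2026}. We have $\kappa\le\sqrt2$ if $\Delta t\,\|(I-P)LV\|_2\le2$, and in
particular if $\Delta t\,\|L\|_2\le2$.

\begin{lemma}[The reduced propagator as an oblique compression]\label{lem:xi}
There is a matrix $\Xi$ with
\begin{equation}\label{eq:xi}
\Xi V=I,\qquad \Xi UV=W,\qquad \|\Xi\|_2\le\kappa .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Xi:=(I-\frac{\Delta t}2L_r)^{-1}V^*(I-\frac{\Delta t}2L)$ satisfies
both identities. It equals
$V^*-\frac{\Delta t}2(I-\frac{\Delta t}2L_r)^{-1}V^*L(I-P)$. The two terms have
orthogonal row spaces, and the inverse has norm at most one because $L_r$ is
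skew-adjoint.
\end{proof}

\subsection{Windowed Gramians}

\begin{definition}[Concave window]
A \emph{concave window} is a function $w:\mathbb Z\to[0,1]$ whose support is a
nonempty interval in $[0,m)$ and which is concave on that interval. Its Gramian is
$G_w:=\sum_tw_tx_tx_t^*$. For an interval $I$ we write
$G_w(I):=\sum_{t\in I}w_tx_tx_t^*$.
\end{definition}

A concave window may jump at the ends of its support. Its restriction to a
subinterval of the support is again a concave window. We use the notation
\[
\partial M:=M-UMU^*,\qquad \dot w_t:=w_t-w_{t-1},
\qquad\text{so that}\qquad \partial G_w=\sum_t\dot w_t\,x_tx_t^* .
\]
Note that $\|\partial M\|_1=\|MU-UM\|_1$.

Fix the target rank $n\ge1$. For $G\succeq0$ let $\tail(G)$ be the sum of all but
the $n$ largest eigenvalues. It is the minimum of $\tr((I-\Pi)G)$ over orthogonal
projectors $\Pi$ of rank at most $n$. Hence it is monotone, superadditive and
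unitarily invariant. For a nonempty interval $I\subseteq[0,m)$, there are at least
$m/(2|I|)$ disjoint translates of $I$ in $[0,m)$, and their unweighted Gramians are
unitarily equivalent. Since $\tail(XX^*)=\varepsilon_n^2$, we obtain
\begin{equation}\label{eq:tail}
\tail(G_w(I))\le 2\,\bigl(\max_Iw\bigr)\,\frac{|I|}{m}\,\varepsilon_n^2 .
\end{equation}

\section{Trajectory error of randomized bases}\label{sec:lower}

Both rcSVD and Ops-rcSVD select their basis inside $\range(X\Omega)$, where
$\Omega\in\mathbb C^{m\times\ell}$ is a random test matrix. We treat two standard
choices. A \emph{Gaussian} test matrix has independent, centered, circular complex
normal entries of variance $1/m$. A \emph{subsampled randomized Fourier transform}
(SRFT) consists of $\ell$ distinct columns of the unitary Fourier matrix, with the
rows multiplied by independent uniform phases. The scaling of $\Omega$ does not
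affect the range.

\begin{theorem}[Lower bound for randomized range finding]\label{thm:lower}
Let $m\ge2400\,\ell^2$ be a multiple of $8$. There is a system of type (S) with
$b=1$ and $\Delta t\,\|L\|_2\le2$ that has the following property. If $\Omega$ is
Gaussian or an SRFT, then with probability at least $0.9$,
\[
\Err(V,z_0)\ \ge\ \frac{\sqrt m}{2}\ \ge\ \frac1{35}\sqrt{\frac m\ell}\;\varepsilon_1
\]
for every orthonormal $V$ with $\range(V)\subseteq\range(X\Omega)$ and every $z_0$.
\end{theorem}

\begin{proof}
Let $\Delta t=1$ and $\delta^2:=300\,\ell/m\le1/8$. Let $L=-\mathrm iA$, where $A$
is diagonal. Its first entry is $0$, with coordinate vector $e_0$. The remaining
$m/8$ entries, the fast frequencies, are
\[
2\tan(\pi k/m)\in[0.82,2],\qquad m/8<k\le m/4 .
\]
The corresponding eigenvalues of $U$ are $e^{-2\pi\mathrm ik/m}$. Let $x_0$ have
first entry $1$ and all other entries $\delta\sqrt{8/m}$. The first row of $X$ is
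then $\mathbf 1^\top$. The other rows form a matrix $X'$ with
$X'^*X'=8\delta^2\Pi$, where $\Pi$ is an orthogonal projector with all diagonal
entries $1/8$. In particular,
\[
\varepsilon_1^2\le\|X'\|_F^2=m\delta^2=300\,\ell ,
\]
which gives the second inequality of the theorem.

For both test matrices, $\mathbb E\|\mathbf 1^\top\Omega\|_2^2=\ell$ and
$\mathbb E\,\Omega^*\Pi\Omega=I/8$. Each entry of $\Omega^*\Pi\Omega$ has variance
at most $\|\Pi\|_F^2/m^2=1/(8m)$. For the Gaussian matrix this follows from unitary
invariance. For the SRFT it holds because the products $\bar\phi_t\phi_{t'}$,
$t\ne t'$, of the phases are centered and orthonormal. By Markov's inequality,
\[
\|\mathbf 1^\top\Omega\|_2^2\le20\,\ell
\qquad\text{and}\qquad
\Omega^*\Pi\Omega\succeq I/16
\]
hold except with probability $1/20+32\,\ell^2/m<0.1$. We assume both from now on.

For $y=X\Omega c$, the first entry has squared modulus at most
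$20\,\ell\|c\|_2^2$. The fast part has squared norm at least
$\delta^2\|c\|_2^2/2$. Therefore
\[
\frac{y^*Ay}{y^*y}\ge0.82\,\frac{\delta^2}{40\,\ell+\delta^2}
\ge\frac{\delta^2}{50\,\ell}=\frac6m .
\]
So every eigenvalue $\omega$ of $V^*AV$ lies in $[6/m,2]$. The associated
eigenvalue $\zeta$ of $W$ satisfies
$|1-\zeta|=\omega(1+\omega^2/4)^{-1/2}\ge\omega/\sqrt2$. Summing the geometric
series gives $\|\frac1m\sum_{t<m}W^t\|_2\le2\sqrt2/6<1/2$, and thus
\begin{equation}\label{eq:dephase}
\frac1m\sum_{t<m}\|e_0-VW^tz_0\|_2^2\ge1-\|z_0\|_2+\|z_0\|_2^2\ge\frac34 .
\end{equation}
Since $\|x_t-e_0\|_2=\delta$, we conclude that
$\Err(V,z_0)\ge(\sqrt3/2-\delta)\sqrt m\ge\sqrt m/2$.
\end{proof}

Every sampled vector contains a little of the fast modes. This hardly changes the
projection error, but it shifts the slow frequency by enough to destroy the phase.

\begin{remark}[Power iterations]
A fixed number $q$ of power iterations does not remove the effect. Let $\Omega$ be
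Gaussian, fix a small $\delta>0$, and keep only $\ell$ fast modes, each with
amplitude $\delta/\sqrt\ell$. The law of $\range((XX^*)^qX\Omega)$ is then
independent of $m$, and this space almost surely does not contain $e_0$. Its
smallest Rayleigh quotient therefore exceeds $6/m$ with probability tending to one
as $m\to\infty$. In that event \eqref{eq:dephase} gives
$\Err/\varepsilon_1\ge(\sqrt3/2-\delta)/\delta$, which is arbitrarily large.
\end{remark}

\section{One-pass filtered cSVD}\label{sec:onepass}

\subsection{One-pass construction and algorithm}

We replace the random test matrix by temporal filters adapted to the data. The
obstacle is that a filter must be known before the snapshots it acts on have
arrived. Here the conservation law helps: since $U$ is unitary,
\begin{equation}\label{eq:toeplitz}
x_t^*x_{t'}=x_0^*x_{t'-t}\qquad(t\le t').
\end{equation}
This Toeplitz structure is familiar from filter diagonalization
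\cite{Wall1995,Mandelshtam1997}. It implies that after reading $2^{k-1}$ snapshots
we already know the Gram matrix of the next $2^{k-1}$. The dominant singular vectors
of each dyadic block can thus be accumulated exactly while the block passes by.

The blocks are combined by repeated shrinkage of eigenvalues, in the spirit of
\cite{Ghashami2016,Himpe2018}. To control commutators, we use the continuously
differentiable rule
\begin{equation}\label{eq:shrink}
\varphi_\tau(\lambda):=\frac{\max\{\lambda-\tau,0\}^2}{\lambda+\tau},
\qquad h_\tau(\lambda):=\lambda-\varphi_\tau(\lambda)
\qquad(\lambda\ge0,\ \tau>0),
\end{equation}
and we set $\varphi_0(\lambda):=\lambda$ and $h_0:=0$. The discarded part satisfies
$0\le h_\tau(\lambda)\le\min\{\lambda,3\tau\}$.

For a concave window $w$ with support $[m_0,m_1)$, let $K:=\lceil\log_2m_1\rceil$ and
\[
T_k:=[0,2^k)\cap[m_0,m_1),\qquad I_k:=T_k\setminus T_{k-1},\qquad k=0,\dots,K,
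\]
with $T_k:=\emptyset$ for $k<0$. Algorithm~\ref{alg:stream} is written in terms of
$N\times N$ matrices. Only thin factors of them are formed; see
Section~\ref{sec:cost}.

\begin{algorithm}[ht]
\caption{Streaming compression of a windowed Gramian}\label{alg:stream}
\begin{algorithmic}[1]
\Require Target rank $n$, concave window $w$, merge period $R\ge4$.
\Ensure Matrix $B_w\succeq0$ of rank at most $2n$.
\State $B\gets0$.
\For{$k=0,\dots,K$ with $T_k\neq\emptyset$}
  \State $\tau_k\gets\tail(G_w(I_k))/n$.
  \State $B\gets B+\varphi_{\tau_k}(G_w(I_k))$. \Comment{block step}
  \If{$R$ divides $K-k$}
    \State $\sigma_k\gets\max\{\tail(G_w(T_k))/n,\ \|G_w(T_k)-B\|_2\}$.
    \State $B\gets\varphi_{\sigma_k}(B)$. \Comment{merge step}
  \EndIf
\EndFor
\State $B_w\gets B$.
\end{algorithmic}
\end{algorithm}

Let $m\ge16$ and $d:=\lfloor m/8\rfloor$, so that $d\ge2$ and $m\le12d$. The
\emph{one-pass filtered cSVD} runs Algorithm~\ref{alg:stream} for two concave
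windows $u$ and $v$ during the same pass and returns
\[
\mathcal V_*:=\range(B_u)+\range(B_v).
\]
The second window is $v_t:=\min\{1,\frac{t-d}{2d}\}$ for $d<t<m$. The first is
supported on $0\le t<5d$ and comes in two variants, for the fitted and the projected
initial value:
\begin{align*}
\text{variant F:}\quad&u_t:=\min\Bigl\{\frac{t+1}{d},\,1,\,\frac{5d-t}{2d}\Bigr\},
&R&:=4,\\
\text{variant P:}\quad&u_t:=\min\Bigl\{1,\,\frac{5d-t}{2d}\Bigr\},
&R&:=\lceil\log_2m\rceil+1 .
\end{align*}

\subsection{Error analysis}

The first lemma says that the resolvent of a windowed Gramian almost commutes with
the propagator. The bound involves only the effective dimension and the window
length. Shift arguments for leverage scores of stationary signals also appear in
\cite{Avron2019}.

\begin{lemma}[Commutator of the resolvent]\label{lem:flux}
Let $w$ be a concave window whose support has $\nu$ points, and let $\tau>0$. Set
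$S:=(G_w+\tau I)^{-1}$ and $s:=\tr(G_wS)$. Then
\[
\tau\|\partial S\|_1\le 6s/\nu .
\]
\end{lemma}

\begin{proof}
After relabeling, the support is $[0,\nu)$. Put $w'_t:=\min\{w_t,w_{t+1}\}$ and
$G':=\sum_tw'_tx_tx_t^*$. Define $S'$ and $s'$ from $G'$ in the same way as $S$ and
$s$. Both $G'\preceq G_w$ and $UG'U^*\preceq G_w$ hold, and hence
\begin{equation}\label{eq:order}
S'\succeq S,\qquad US'U^*\succeq S .
\end{equation}
Let $\rho_t:=\tr(x_t^*Sx_t)$. By \eqref{eq:order}, for $0\le t\le\nu-2$,
\[
\tr(x_t^*S'x_t)\ge\max\{\rho_t,\rho_{t+1}\}
\ge\frac{\nu-1-t}{\nu}\rho_t+\frac{t+1}{\nu}\rho_{t+1}.
\]
We multiply by $w'_t$ and sum to obtain
\[
\nu s'\ge\sum_{t=0}^{\nu-1}\bigl[(\nu-1-t)w'_t+t\,w'_{t-1}\bigr]\rho_t .
\]
Concavity on $[t,\nu-1]$ and $w_{\nu-1}\ge0$ give $(\nu-1-t)w'_t\ge(\nu-2-t)w_t$.
Concavity on $[0,t]$ and $w_0\ge0$ give $t\,w'_{t-1}\ge(t-1)w_t$. Since
$s=\sum_tw_t\rho_t$, it follows that $\nu s'\ge(\nu-3)s$.

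Finally, $\partial S=U(S'-S)U^*-(US'U^*-S)$. By \eqref{eq:order} this is a
difference of two positive semidefinite matrices. Because $\tau S=I-G_wS$, each of
them has trace $(s-s')/\tau\le3s/(\tau\nu)$.
\end{proof}

\begin{lemma}[One shrinkage step]\label{lem:step}
Let $G$ be the Gramian of a concave window whose support has $\nu$ points. Let
$G=B+D$ with $B,D\succeq0$, and let $\tau\ge\max\{\tail(G)/n,\|D\|_2\}$. Then
$\rank\varphi_\tau(B)\le2n$ and
\[
\|h_\tau(B)\|_2\le3\tau,\qquad
\tr h_\tau(B)\le4n\tau,\qquad
\|\partial h_\tau(B)\|_1\le288\,\frac{n\tau}{\nu}+6\|\partial D\|_1 .
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is immediate, so let $\tau>0$. Since
$\tail(B)\le\tail(G)\le n\tau$, at most $2n$ eigenvalues of $B$ exceed $\tau$. This
bounds the rank. The next two estimates follow from
$h_\tau(\lambda)\le\min\{\lambda,3\tau\}$.

Let $S:=(G+\tau I)^{-1}$, $S_B:=(B+\tau I)^{-1}$ and $Z:=I+S_BD$. Then
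$S_B=ZS=SZ^*$ and $\|Z\|_2\le2$. The resolvent identity and
$\partial B=\partial G-\partial D$ give
\[
\partial S_B=-S_B(\partial B)US_BU^*
=Z(\partial S)UZ^*U^*+S_B(\partial D)US_BU^* .
\]
Moreover, $\tr(GS)\le n+\tail(G)/\tau\le2n$. Lemma~\ref{lem:flux} therefore yields
\[
\tau^2\|\partial S_B\|_1\le48\,n\tau/\nu+\|\partial D\|_1 .
\]
By Lemma~\ref{lem:lipschitz} in the appendix, applied to $B$ and $UBU^*$, we have
$\|\partial h_\tau(B)\|_1\le6\tau^2\|\partial S_B\|_1$.
\end{proof}

A merge can thus multiply the accumulated commutator by $7$. In variant F the ramp
of the window grows by the factor $16$ between merges, which outweighs this loss.

\begin{proposition}[Gramian error of Algorithm~\ref{alg:stream}]\label{prop:stream}
Let $\bar w_k:=\max_{t<2^k}w_t$ and $D_w:=G_w-B_w$. Then $B_w,D_w\succeq0$,
$\rank B_w\le2n$, and
\[
\tr D_w\le63\,\varepsilon_n^2,\qquad
m\|\partial D_w\|_1\le7500\,\varepsilon_n^2\sum_{k=0}^K7^{\lfloor(K-k)/R\rfloor}\,\bar w_k .
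\]
\end{proposition}

\begin{proof}
We follow the discarded part $D:=G_w(T_k)-B$ through the algorithm. A block step adds
$h_{\tau_k}(G_w(I_k))$ to it, and a merge step adds $h_{\sigma_k}(B)$. Hence $B$ and
$D$ remain positive semidefinite. Lemma~\ref{lem:step} applies to a block step with
$G=G_w(I_k)$ and zero discarded part. It applies to a merge step with $G=G_w(T_k)$.
The last step is a merge, which gives the rank bound.

We first bound the thresholds. Let $\theta_k:=\bar w_k|T_k|\varepsilon_n^2/(nm)$,
and let $\theta_k:=0$ for $k<0$. For $k\le K$ we have $\min\{2^k,m_1\}\ge2^{k-1}$.
Since $R\ge4$, this implies $|T_{k-R}|\le|T_k|/8$ and $\theta_{k-R}\le\theta_k/8$.
From \eqref{eq:tail},
\begin{equation}\label{eq:thresholds}
\tau_k\le2\bar w_k\frac{|I_k|\varepsilon_n^2}{nm},\qquad
\sum_{i\le k}\tau_i\le2\theta_k,\qquad
\frac{\tail(G_w(T_k))}{n}\le2\theta_k .
\end{equation}
We claim that at each merge $\sigma_k\le12\theta_k$, and that
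$\|D\|_2\le48\theta_k$ afterwards. Suppose this holds for the previous merge, if
there is one. Just before merge $k$ we then have
\[
\|D\|_2\le48\theta_{k-R}+3\sum_{i\le k}\tau_i\le12\theta_k .
\]
So $\sigma_k\le12\theta_k$, and the merge increases $\|D\|_2$ by at most
$36\theta_k$. This proves the claim.

By Lemma~\ref{lem:step} and $n\theta_K\le\varepsilon_n^2$,
\[
\tr D_w\le4n\Bigl(\sum_k\tau_k+\sum_{\text{merges}}\sigma_k\Bigr)
\le4n\bigl(2+12\cdot\tfrac87\bigr)\theta_K\le63\,\varepsilon_n^2 .
\]
Now consider $y:=m\|\partial D\|_1$. By Lemma~\ref{lem:step} and
\eqref{eq:thresholds}, block step $k$ increases $y$ by at most
$576\,\bar w_k\varepsilon_n^2$. Merge step $k$ replaces $y$ by at most
$7y+3456\,\bar w_k\varepsilon_n^2$. Block $k$ is followed by
$\lfloor(K-k)/R\rfloor+1$ merges, and merge $k$ by $(K-k)/R$ further merges. The
assertion follows because $7\cdot576+3456\le7500$.
\end{proof}

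\subsection{Computational cost, data access, and memory}\label{sec:cost}

\begin{proposition}[One-pass implementation]\label{prop:cost}
An orthonormal basis $V$ of $\mathcal V_*$ and the coordinates $V^*X$ can be computed
in one pass over the stream, with at most $4n(R+2)+2b$ vectors of length $N$ in
memory. The work on such vectors is $\mathcal O(Nmb(n+b)+Nn^2\log m)$. All other work
and storage are independent of $N$.
\end{proposition}

\begin{proof}
We keep $x_0$ and the current snapshot, and we record $x_0^*x_t$ as $x_t$ arrives.
For each window we store $B=FF^*$ through its factor $F$, together with a coefficient
matrix $\Gamma$ such that $F=X\Gamma$.

The block $I_0$ involves only $x_0$. For $k\ge1$, the block $I_k$ has at most
$2^{k-1}$ points and begins after $x_0,\dots,x_{2^{k-1}-1}$ have been read. Let
$Y:=[\sqrt{w_t}\,x_t]_{t\in I_k}$. By \eqref{eq:toeplitz}, $Y^*Y$ is known before the
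block begins, and so is $\tau_k$. Let $(\lambda_i,\psi_i)$ be the at most $2n$
orthonormal eigenpairs of $Y^*Y$ with $\lambda_i>\tau_k$. The vectors
\[
\bigl(\varphi_{\tau_k}(\lambda_i)/\lambda_i\bigr)^{1/2}\,Y\psi_i
\]
form a factor of $\varphi_{\tau_k}(YY^*)$. Their coefficients are known in advance, so
they can be accumulated snapshot by snapshot.

At a merge, $G_w(T_k)$ and $G_w(T_k)-B$ have the form $XMX^*$, where $M$ is known and
supported on indices already read. Their nonzero eigenvalues, and hence $\sigma_k$,
follow from the recorded inner products. The new factor is $F$ times a small matrix,
obtained from $F^*F$ as above. Each window needs $2n(R+1)$ columns for $F$ and $2n$
for the result of a merge.

At the end, $V=X\Gamma_V$ with known $\Gamma_V$. Thus $V^*X=\Gamma_V^*X^*X$ is
available from \eqref{eq:toeplitz}. Each snapshot costs $\mathcal O(Nb(n+b))$
operations on long vectors. The merges and the final orthonormalization cost
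$\mathcal O(Nn^2(K+R))$.
\end{proof}

In particular, \eqref{eq:fit} can be evaluated without a second pass. The
$N$-independent part consists mainly of structured eigenvalue problems of order at
most $mb$. Dense solvers need $\mathcal O((mb)^2)$ scalars for them, so without
iterative solvers the method is suited to $N\gg mb$.

\section{Quasi-optimal reduced trajectories}\label{sec:trajectory}

\subsection{From Gramian errors to trajectory errors}

We now show that the two quantities in Proposition~\ref{prop:stream} control the
reduced dynamics. The proof uses an exact summation by parts in place of a Gronwall
argument.

\begin{proposition}[Trajectory bound from two Gramians]\label{prop:certificate}
Let $m\ge16$. For $w\in\{u,v\}$ let $G_w=B_w+D_w$ with $B_w,D_w\succeq0$, and set
\[
\eta:=\sum_{w\in\{u,v\}}\bigl(\tr D_w+m\|\partial D_w\|_1\bigr).
\]
Let $V$ be orthonormal with $\range(B_u)+\range(B_v)\subseteq\range(V)$. Then
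$\Err(V,z_0^{\mathrm{fit}})\le C\kappa\sqrt\eta$. For the window $u$ of variant P,
also $\Err(V,V^*x_0)\le C\kappa\sqrt\eta$.
\end{proposition}

\begin{proof}
Take $\Xi$ from Lemma~\ref{lem:xi} and set $\xi_t:=W^{-t}\Xi x_t$. We show that
$\xi_t$ is nearly constant on $[0,m)$.

\paragraph{Step 1: An identity on the reduced space.}
For $j\in\mathbb Z$ and Hermitian $M$, define
\[
E_j:=\Xi U^j-W^j\Xi,\qquad c_j(M):=\tr(E_jME_j^*).
\]
Then $c_0=0$, $|c_j(M)|\le4\kappa^2\|M\|_1$, and
$c_j(x_tx_t^*)=\|\xi_{t+j}-\xi_t\|_F^2$. By \eqref{eq:xi},
\[
E_jUV=\Xi U^{j+1}V-W^{j+1}=E_{j+1}V .
\]
Hence $c_j(UMU^*)=c_{j+1}(M)$ whenever $\range(M)\subseteq\range(V)$. For a finitely
supported real sequence $\chi$, the linear functional
\[
\mathcal L_\chi(M):=\sum_j\chi_j\bigl[c_{j+1}(M)-c_j(UMU^*)\bigr]
=\sum_{j\ne0}\bigl[(\chi_{j-1}-\chi_j)c_j(M)+\chi_jc_j(\partial M)\bigr]
\]
therefore vanishes at $B_u$ and $B_v$. Consequently,
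$\mathcal L_\chi(G_w)=\mathcal L_\chi(D_w)$ for both windows.

\paragraph{Step 2: Choice of the lag weights.}
For $u$ we use $\chi^+_j:=(d-j)/d$, $0\le j\le d$. For $v$ we use
$\chi^-_{-j}:=-(d+1-j)/d$, $1\le j\le d$. All other entries are zero. Both sequences
satisfy $\sum_{j\neq0}|\chi_{j-1}-\chi_j|=1$ and $\sum_j|\chi_j|\le m$. Step~1 gives
$\mathcal L_{\chi^+}(G_u)+\mathcal L_{\chi^-}(G_v)\le4\kappa^2\eta$, that is,
\begin{equation}\label{eq:pairs}
\frac1d\sum_{j=1}^d\sum_{t}a(t,j)\,\|\xi_{t+j}-\xi_t\|_F^2\le4\kappa^2\eta,
\end{equation}
where
\[
a(t,j):=\bigl[u_t+(d-j)\dot u_t\bigr]+\bigl[v_{t+j}-(d+1-j)\dot v_{t+j}\bigr].
\]
The coefficient vanishes if $t<0$ or $t+j>m$. It is positive if $t+j=m$, because
then the first bracket is zero, $v_m=0$ and $\dot v_m=-1$. For $0\le t<t+j<m$ we
claim that
\begin{equation}\label{eq:positive}
a(t,j)\ge\frac{d-j}{2d}.
\end{equation}
If $t+j>3d$, the second bracket equals $1$. The first is at least $-1/2$, since
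$\dot u_t\ge-1/(2d)$. If $t+j\le3d$, then either $\dot u_t\ge1/d$, or $u_t=1$ and
$\dot u_t=0$. So the first bracket is at least $(d-j)/d$. The second is at least
$-(d-j)/(2d)$, since $v_{t+j}\ge\dot v_{t+j}$ and $\dot v_{t+j}\le1/(2d)$. This proves
\eqref{eq:positive}.

All terms of \eqref{eq:pairs} are thus nonnegative. With $q:=\lfloor d/2\rfloor$ we
obtain
\begin{equation}\label{eq:local}
\sum_{\substack{0\le t<t'<m\\ t'-t\le q}}\|\xi_{t'}-\xi_t\|_F^2\le16\,d\,\kappa^2\eta .
\end{equation}
In variant P we have $\dot u_0=1$ and hence $a(0,j)\ge d-j$. This gives in addition
\begin{equation}\label{eq:start}
\sum_{j=1}^q\|\xi_j-\xi_0\|_F^2\le8\kappa^2\eta .
\end{equation}

\paragraph{Step 3: From local to global oscillation.}
Let $I\subseteq[0,m)$ be an interval with $q+1\ge d/2$ points, and let $\bar\xi_I$ be
the mean of $\xi$ over $I$. By \eqref{eq:local},
\[
\sum_{t\in I}\|\xi_t-\bar\xi_I\|_F^2
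=\frac1{q+1}\sum_{t<t'\text{ in }I}\|\xi_{t'}-\xi_t\|_F^2\le32\kappa^2\eta .
\]
If two such intervals share at least half of their points, the triangle inequality on
the overlap shows that their means differ by at most $C\kappa\sqrt{\eta/d}$. Start
with $[0,q]$ and shift repeatedly by $\lfloor(q+1)/2\rfloor\ge d/6$, with a shorter
last shift if necessary. Since $m\le12d$, this covers $[0,m)$ with at most $73$
intervals. For $\bar\xi:=\bar\xi_{[0,q]}$ it follows that
\begin{equation}\label{eq:global}
\sum_{t<m}\|\xi_t-\bar\xi\|_F^2\le C\kappa^2\eta .
\end{equation}

\paragraph{Step 4: The projection error.}
Let $r_t:=\|(I-P)x_t\|_F^2$. Since $(I-P)B_w=0$, we have
$\sum_tw_tr_t\le\tr D_w$ for both windows. Since also $B_u\succeq0$,
\[
\sum_t\dot u_tr_t=\tr\bigl((I-P)\partial D_u\bigr)-\tr\bigl((I-P)UB_uU^*\bigr)
\le\|\partial D_u\|_1 .
\]
Thus $\sum_t(u_t+d\,\dot u_t+v_t)r_t\le\eta$. The coefficient is zero outside $[0,m)$,
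at least $1$ for $0\le t\le3d$, and at least $1/2$ for $3d<t<m$. In variant P it
exceeds $d$ at $t=0$. Therefore
\begin{equation}\label{eq:proj}
\sum_{t<m}r_t\le2\eta,\qquad\text{and}\qquad r_0\le\eta/d\quad\text{in variant P}.
\end{equation}

\paragraph{Step 5: Conclusion.}
Because $\Xi V=I$,
\[
x_t-VW^t\bar\xi=(I-V\Xi)(I-P)x_t+VW^t(\xi_t-\bar\xi),
\]
and $\|I-V\Xi\|_2\le2\kappa$. Now \eqref{eq:global} and \eqref{eq:proj} give
$\Err(V,z_0^{\mathrm{fit}})\le\Err(V,\bar\xi)\le C\kappa\sqrt\eta$.

In variant P, \eqref{eq:start} gives $\|\bar\xi-\xi_0\|_F^2\le16\kappa^2\eta/d$, and
\eqref{eq:proj} gives
$\|\xi_0-V^*x_0\|_F^2=\|\Xi(I-P)x_0\|_F^2\le\kappa^2\eta/d$. Replacing $\bar\xi$ by
$V^*x_0$ changes $\Err$ by at most
$\sqrt m\,\|\bar\xi-V^*x_0\|_F\le C\kappa\sqrt\eta$.
\end{proof}

\subsection{One-pass error guarantee}

\begin{theorem}[Quasi-optimal trajectories from one pass]\label{thm:main}
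There is an absolute constant $C$ with the following property. Let $L=-L^*$,
$\Delta t>0$, $x_0\in\K^{N\times b}$, $n\ge1$ and $m\ge16$. The one-pass filtered cSVD
returns a space $\mathcal V_*$ of dimension at most $4n$. For every orthonormal $V$
with $\range(V)\supseteq\mathcal V_*$, the Galerkin model satisfies the following
bounds.
\begin{enumerate}
\item[(a)] Variant F stores at most $24n+2b$ state vectors, and
\[
\Err(V,z_0^{\mathrm{fit}})\le C\,\kappa(V)\,\varepsilon_n .
\]
\item[(b)] Variant P stores $\mathcal O(n\log m+b)$ state vectors, and
\[
\Err(V,V^*x_0)\le C\,\kappa(V)\sqrt{\log m}\;\varepsilon_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The dimension and storage bounds follow from Propositions~\ref{prop:stream}
and~\ref{prop:cost}.

In variant F, both windows satisfy $w_t\le(t+1)/d$ for $t\ge0$. Since
$2^K\le2m\le24d$, we have $\bar w_k\le24\cdot2^{k-K}$, and so
\[
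\sum_{k=0}^K7^{\lfloor(K-k)/4\rfloor}\bar w_k
\le24\sum_{i\ge0}7^{\lfloor i/4\rfloor}2^{-i}=80 .
\]
Proposition~\ref{prop:stream} gives $\eta\le C\varepsilon_n^2$. In variant P we have
$R>K$, so the corresponding sum is at most $K+1$ and
$\eta\le C\varepsilon_n^2\log m$. Proposition~\ref{prop:certificate} completes the
proof in both cases.
\end{proof}

On the system of Theorem~\ref{thm:lower}, part (a) with $n=1$ gives an error of at
most $C\varepsilon_1$ from $26$ stored vectors, for every $m$. A Gaussian or SRFT
sketch needs $\ell$ of order at least $\sqrt m$ to have a bounded worst-case ratio.

\begin{remark}[Arbitrary time steps]\label{rem:polar}
The proofs use only that $U$ and $W$ are unitary and that \eqref{eq:xi} holds. Let
$V^*UV=W'M$ be a polar decomposition, with $W'$ unitary and $M\succeq0$. Such unitary
factors are also used in physics-informed dynamic mode decomposition
\cite{Baddoo2023}. The matrix $Q:=(I-P)UV$ satisfies $Q^*V=0$ and
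$Q^*UV=Q^*Q=I-M^2$. Hence $\Xi:=V^*+W'(I+M)^{-1}Q^*$ satisfies \eqref{eq:xi} for $W'$,
with $\|\Xi\|_2\le\sqrt2$. So Theorem~\ref{thm:main} holds for the propagator $W'$
with $\kappa$ replaced by $\sqrt2$, for every time step. In case (S),
$W'=\exp(-\mathrm i\Delta t\,A')$ for some Hermitian $A'$, so this model is again a
canonical Hamiltonian system.
\end{remark}

\subsection{Inputs and parameters}

The model also predicts trajectories that were not part of the stream. The midpoint
discretization of $\dot y=Ly+B_{\mathrm{in}}f$ has the form $y_{t+1}=Uy_t+x_0f_t$ with
$x_0:=\Delta t\,(I-\frac{\Delta t}2L)^{-1}B_{\mathrm{in}}$. The stream is then the
impulse response, and $z_0^{\mathrm{fit}}$ serves as the reduced input matrix.

\begin{corollary}[Uniform-in-time bound for arbitrary inputs]
Let $V$ be as in Theorem~\ref{thm:main}(a). For any inputs $f_t\in\K^b$, let
$y_{t+1}=Uy_t+x_0f_t$ and $\hat y_{t+1}=W\hat y_t+z_0^{\mathrm{fit}}f_t$, with $y_0=0$
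and $\hat y_0=0$. Then
\[
\max_{t\le m}\|y_t-V\hat y_t\|_2
\le C\kappa\,\varepsilon_n\Bigl(\sum_{t<m}\|f_t\|_2^2\Bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
We have $y_t-V\hat y_t=\sum_{j<t}(x_j-VW^jz_0^{\mathrm{fit}})f_{t-1-j}$. Apply the
Cauchy--Schwarz inequality and Theorem~\ref{thm:main}(a).
\end{proof}

Since Theorem~\ref{thm:main} allows any enlargement of the space, bases from different
simulations can be concatenated.

\begin{corollary}[Several training parameters]\label{cor:param}
Consider systems of type (S) for parameters $\mu_1,\dots,\mu_r$, each streamed once
through variant F. Let $V$ be an orthonormal basis of the sum of the resulting spaces,
which has dimension at most $4nr$. Let $\kappa_{\max}$ be the largest value of
$\kappa(V)$ over the parameters. With fitted initial values, the trajectory errors
$\Err_i$ satisfy
\[
\Bigl(\sum_{i=1}^r\Err_i^2\Bigr)^{1/2}\le C\kappa_{\max}\,\varepsilon_n^{\mathrm{all}},
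\]
where $\varepsilon_n^{\mathrm{all}}$ is the rank-$n$ cSVD projection error of the pooled
snapshots.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to each parameter. By superadditivity of $\tail$,
$\sum_i\varepsilon_n(\mu_i)^2\le(\varepsilon_n^{\mathrm{all}})^2$.
\end{proof}

No second pass is needed here either. In \eqref{eq:fit} we may replace each snapshot by
its projection onto the space of its own parameter, which is known by
Proposition~\ref{prop:cost}. The fit is an orthogonal projection of the data, so by
\eqref{eq:proj} this adds at most $C\varepsilon_n(\mu_i)$ to $\Err_i$.

\begin{remark}[Dependence on the number of parameters]
For general families, the dimension in Corollary~\ref{cor:param} must grow linearly in
$r$. Let $\Delta t=1$ and $0<\delta\le1$. Take the initial values
$y_i=e_0+\delta e_i$ and $A_i=I-y_iy_i^*/\|y_i\|_2^2$ for $i=1,\dots,r$. All
trajectories are constant, and $(\varepsilon_1^{\mathrm{all}})^2\le mr\delta^2$. The
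singular values of $[y_1,\dots,y_r]$ are at least $\delta$. So for any space of
dimension less than $r$, some $y_i$ has squared distance at least $\delta^2/r$ from it.
All eigenvalues of $V^*A_iV$ are then at least $\delta^2/(2r)$. For
$m\ge12r/\delta^2$, the argument for \eqref{eq:dephase} gives $\Err_i^2\ge3m/4$. The
ratio is unbounded as $\delta\to0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For norm-preserving linear Hamiltonian systems, a randomized basis with a good
projection error can give an inaccurate reduced model. Gaussian and SRFT range sketches
can lose a factor of order $\sqrt{m/\ell}$. The restriction to one pass is not the cause
of this loss. Norm conservation lets an algorithm learn its temporal filters from the
part of the stream it has already seen, and smooth shrinkage keeps the discarded part
nearly invariant. With $\mathcal O(n)$ stored vectors per single-trajectory stream, a
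fitted initial value and a resolving time step, the Galerkin model is within an absolute
constant of the best rank-$n$ approximation.

The analysis has limits. The constants are large and were not optimized, and we report no
numerical experiments. The algorithm works with Gram matrices, so its behavior in floating
point arithmetic needs separate study. For Hamiltonians that do not commute with $J$, the
results concern the energy norm and a reduced Poisson system, and they say nothing about
the Euclidean cSVD. We do not know whether the logarithms in Theorem~\ref{thm:main}(b) are
necessary. Guarantees at unseen parameters and for nonlinear systems remain open.

\appendix
\section{Trace-norm stability of the shrinkage}

The following estimate uses the standard Fourier criterion for operator Lipschitz
functions; see \cite{Aleksandrov2016}.

\begin{lemma}[Lipschitz bound in terms of resolvents]\label{lem:lipschitz}
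For $B,B'\succeq0$ and $\tau>0$,
\[
\|h_\tau(B)-h_\tau(B')\|_1\le6\tau^2\,\|(B+\tau I)^{-1}-(B'+\tau I)^{-1}\|_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shrink}, $h_\tau(\lambda)=\tau g(\tau/(\lambda+\tau))$, where $g(y)=3-4y$ on
$[0,\frac12]$ and $g(y)=1/y-1$ on $[\frac12,1]$. Thus $g(y)=3-\int_0^y\psi$, where
$\psi(y):=\min\{4,y^{-2}\}$ on $\R$. We have $\|\psi\|_{L^2}^2=64/3$ and
$\|\psi'\|_{L^2}^2=256/5$. Let $\hat\psi(\omega):=\int\psi(y)e^{-\mathrm i\omega y}\,dy$.
The Cauchy--Schwarz inequality with weight $\frac94+\omega^2$ and Plancherel's identity give
\[
\frac1{2\pi}\int|\hat\psi(\omega)|\,d\omega
\le\Bigl(\tfrac34\|\psi\|_{L^2}^2+\tfrac13\|\psi'\|_{L^2}^2\Bigr)^{1/2}<6 .
\]
For Hermitian $M,M'$ with spectra in $[0,1]$, Fourier inversion yields
\[
g(M)-g(M')=-\frac1{2\pi}\int\hat\psi(\omega)\,
\frac{e^{\mathrm i\omega M}-e^{\mathrm i\omega M'}}{\mathrm i\omega}\,d\omega .
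\]
By Duhamel's formula,
$\|e^{\mathrm i\omega M}-e^{\mathrm i\omega M'}\|_1\le|\omega|\,\|M-M'\|_1$. Hence
$\|g(M)-g(M')\|_1\le6\|M-M'\|_1$. Take $M=\tau(B+\tau I)^{-1}$ and
$M'=\tau(B'+\tau I)^{-1}$.
\end{proof}

\end{document}
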